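\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Raise}{\mathsf{Raise}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Quantum spatial best-arm identification with optimal numbers of moves and pulls on every graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a graph bandit, an agent must travel along edges to reach the arms it wants to pull.
Yamagami et al.\ proposed a quantum walk for best-arm identification in this setting and analyzed it on complete and complete bipartite graphs.
On the latter, its success probability is at most $1/2$ and can vanish as the number $N$ of arms grows.
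In this paper, we determine the complexity of the problem on every connected graph $G$, up to absolute constants.
One algorithm finds the best arm with any fixed confidence using $O(\Lambda_G)$ moves and $O(\sqrt N/\Delta)$ pulls, and both bounds are optimal.
Here $\Delta$ is a lower bound on the gap, and $\Lambda_G^2$ is an optimized effective resistance.
Thus the number of moves does not depend on the gap, and the number of pulls does not depend on the edges.
A second version has the same bound on moves and makes $\widetilde O((\sum_v\Delta_v^{-2})^{1/2})$ pulls, where the $\Delta_v$ are the gaps of the suboptimal arms.
The main new tool is a partition of any vertex set into $O(m)$ parts, each of which is cheaper to search by a factor of order $\sqrt m$.
\end{abstract}

\maketitle

\section{Introduction}

The \textit{multi-armed bandit} problem~\cite{robbins} is a basic model of learning by trial.
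An agent pulls arms and receives random rewards from unknown distributions.
In \textit{best-arm identification} (BAI)~\cite{audibert}, its only task is to name the arm with the largest mean.
In a \textit{graph bandit}~\cite{zhang}, the arms sit at the vertices of a graph, and the agent can step only to a neighbor.
It then spends two resources, \textit{moves} and \textit{pulls}.

Quantum algorithms for BAI were first studied without a graph.
Casal\'e et al.~\cite{casale} applied amplitude amplification to the winning outcomes.
Wang et al.~\cite{wang} found the best arm $v^*$ with $\widetilde O((\sum_{v\ne v^*}(q_{v^*}-q_v)^{-2})^{1/2})$ pulls, where $q_v$ is the winning probability of arm $v$, and proved this optimal up to logarithmic factors.
Their algorithm can be run on a graph, but each pull then costs a round trip across it.

Yamagami et al.~\cite{source} introduced \textit{quantum spatial best-arm identification} (QSBAI), based on Szegedy's quantum walk~\cite{szegedy}.
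Their main theorem concerns a complete bipartite graph whose side $V_i$ contains $v^*$ and has mean winning probability $\overline q_i$.
After $2\lfloor\pi/(4\arcsin\sqrt{\overline q_i})\rfloor$ steps, their walk recommends $v^*$ with probability at least
\begin{equation}\label{eq:source}
\frac1{2|V_i|}\left(1+\frac{(q_{v^*}-\overline q_i)(1-2\overline q_i)}{\overline q_i(1-\overline q_i)}\right).
\end{equation}
This quantity is at most $1/2$, and it is $O(1/|V_i|)$ when $\overline q_i$ is bounded below.
They left open the case of arbitrary graphs and the choice of a measurement time without knowledge of the rewards.

We solve the problem on every connected graph.
Our algorithm succeeds with probability $1-\delta$ for any prescribed $\delta$.
For fixed $\delta$, it attains the optimal worst-case number of moves and the optimal worst-case number of pulls at once, with no logarithmic loss (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
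No time has to be tuned, since every sufficiently large budget works.
A second version matches the pull count of Wang et al.\ up to logarithmic factors while keeping the optimal number of moves.

The closest results on general graphs concern the search for a \textit{marked} vertex~\cite{aa}.
Belovs~\cite{belovs} bounded the cost of detecting one by an effective resistance.
Dohotaru and H{\o}yer~\cite{dohotaru} optimized walk steps and checks together for a unique marked vertex.
Li~\cite{li} recently proved lower bounds on the number of moves for vertex-transitive graphs.
In BAI, however, no local check reveals whether an arm is the best.
The usual reductions to search are bisection on the best mean and the method of D\"urr and H{\o}yer~\cite{dh}.
Both repeat the search logarithmically often, and each repetition may have to cross the whole graph.
We remove this loss with a new partition result, Proposition~\ref{prop:partition}, which makes Chan's randomized optimization technique~\cite{chan} applicable to every graph.

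Our threshold test is assembled from known ideas.
These are the electric-network walk~\cite{belovs}, the purifier on a half-line~\cite{bjy,bj}, increasing weights for variable-time checks~\cite{jeffery}, and the implementation of transducers with different query frequencies~\cite{bjy}.
The lower bounds adapt the hybrid argument~\cite{bbbv} and Li's weighted overlap~\cite{li}.
We prove all of these in the form we need.

Section~\ref{sec:walk} introduces walks and networks and states the partition result.
Section~\ref{sec:qsbai} gives the problem and the algorithm, and Sec.~\ref{sec:main} states the main theorems.
Sections~\ref{sec:bip} and~\ref{sec:tori} treat complete bipartite graphs and tori.
Section~\ref{sec:disc} discusses limitations, and Sec.~\ref{sec:conc} concludes.
The proofs are in the appendices.

\section{Quantum walks on graphs and electric networks}\label{sec:walk}

\subsection{Quantum walks on graphs}

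Let $G=(V,A)$ be a connected symmetric digraph with $N\ge2$ vertices.
We write $E$ for its undirected edges other than loops, and $d$ for its distance.
The walker has basis states $\ket{u,v}$, where $(u,v)\in A$ or $u=v$, and it carries a finite workspace.
Its position is $v$, and $\Pi_v$ projects onto that position.

A \textit{local operation} is a unitary or a measurement whose operators commute with every $\Pi_v$.
A \textit{move} is the flip-flop shift $S\ket{u,v}=\ket{v,u}$.
The states $\ket{v,v}$ let part of the amplitude stay in place.

\subsection{Electric networks}

A \textit{network} is a function $w:E\to[0,\infty)$, with total weight $|w|=\sum_ew_e$.
For $h:V\to\mathbb R$, let $\nabla_eh$ be the difference of $h$ across $e$, and put
\begin{equation}
\cE_w(h)=\sum_{e\in E}w_e(\nabla_eh)^2 .
\end{equation}
The effective resistance $R_w(u,v)$ is the least $R$ such that $(h(u)-h(v))^2\le R\,\cE_w(h)$ for all $h$, and it is infinite if there is no such $R$.
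When it is finite, Thomson's principle gives a unit flow $i$ from $u$ to $v$, supported on edges of positive weight, with $\sum_ei_e^2/w_e=R_w(u,v)$~\cite{lp}.

For nonempty $X\subset V$, define
\begin{equation}\label{eq:Lambda}
\Lambda(X)^2=\min\{|w| : R_w(u,v)\le1\text{ for all }u,v\in X\},
\end{equation}
and let $\Lambda_G=\Lambda(V)$.
The network may use any edge of $G$.
The function $\Lambda$ is monotone under inclusion and vanishes on singletons.
Taking $h=d(u,\cdot)$ gives $\Lambda(X)\ge\diam X$.
A spanning tree of diameter $D$, with weight $D$ on each edge, gives $\Lambda_G^2\le(N-1)D$.

\subsection{Partition of a search region}

We will see that $\Lambda(X)$ is the number of moves used to search $X$.
On a complete graph, cutting $X$ into $m$ equal parts divides this cost by about $\sqrt m$.
The same reduction is possible on every graph.

\begin{prop}\label{prop:partition}
For every nonempty $X\subset V$ and every integer $m\ge1$, there is a partition of $X$ into at most $31m$ sets $X_i$ with
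\begin{equation}
\Lambda(X_i)^2\le\frac{8400}{m}\,\Lambda(X)^2 .
\end{equation}
\end{prop}

The proof is in Appendix~\ref{app:partition}.
Alev et al.~\cite{alev} gave a related decomposition, which bounds the resistance diameter of the parts for fixed weights.
Here each part receives its own network, and we control the product of its weight and its resistance.

\section{Quantum spatial best-arm identification}\label{sec:qsbai}

\subsection{Problem setting}

We use the environment of Refs.~\cite{casale,source}.
Arm $v$ draws a state $\sigma$ from an unknown distribution $\eta_v$ on a finite set $\Sigma$ and pays $f(v,\sigma)\in\{0,1\}$.
It is represented by a unitary $O_v$ on an environment register, with
\begin{equation}
O_v\ket0=\sum_{\sigma\in\Sigma}\sqrt{\eta_v(\sigma)}\,\ket\sigma\ket{f(v,\sigma)} .
\end{equation}
A \textit{pull} applies $O_v$ or $O_v^\dagger$, where $v$ is the position of the walker, under the control of a workspace qubit.

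The agent knows $G$ and starts at a vertex $v_0$.
It performs an adaptive sequence of moves, pulls, and local operations, and then recommends an arm.
Only pulls depend on the environment.
Local operations are free, and moves and pulls are counted in the worst case.

One step of the walk of Ref.~\cite{source} costs $O(1)$ moves and pulls in this model.
Its marking operator is a sign on the reward bit.
Its coin is a local reflection conjugated by $O_u$, where $u$ is the origin of the arc, and $O_u$ is applied by a move, a pull, and a move.

Write the winning probability as $q_v=\sin^2\theta_v$ with $\theta_v\in[0,\pi/2]$.
Assume that the best arm $v^*$ is unique, and define
\begin{equation}
\Delta_v=\theta_{v^*}-\theta_v,\quad
\Delta=\min_{v\ne v^*}\Delta_v,\quad
H=\sum_{v\ne v^*}\Delta_v^{-2}.
\end{equation}
Since $\Delta_v\ge q_{v^*}-q_v$, our upper bounds also hold with ordinary gaps in place of angular gaps.

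\subsection{Proposed method}

The algorithm has a resolution $\eps$ and known offsets $\zeta_v\ge0$.
It maximizes the \textit{score} $y_v=\theta_v+\zeta_v$, and we write $y(X)=\max_{v\in X}y_v$.
There are two versions.
\begin{itemize}
\item[(a)] Given $\Delta_0$, set $\eps=\Delta_0/3$ and $\zeta_v=0$.
\item[(b)] Given $H_0$, set $\eps=1/(20\sqrt{H_0})$ and draw the $\zeta_v$ independently, with $\Pr(\zeta_v\ge x)=\min\{1,\eps^2/x^2\}$ for $x>0$.
\end{itemize}
The offsets in (b) prevent many arms of a set from having scores near its maximum.
Offsets with this tail also appear in follow-the-perturbed-leader algorithms~\cite{honda}.

The basic operation, $\Test(X,a,a')$, distinguishes $y(X)\le a$ from $y(X)\ge a'$, where $a<a'$.
Put
\begin{equation}
t=\frac{a+a'}2,\qquad \xi=\frac{a'-a}2,\qquad \tau_v=t-\zeta_v .
\end{equation}
If $\tau_v\le0$ for some $v\in X$, then $y(X)>a$, and the test accepts at once.
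Otherwise it runs the following walk from a vertex $o\in X$.

Let $w$ be an optimal network in Eq.~\eqref{eq:Lambda} divided by $\Lambda(X)$, or $w=0$ if $|X|=1$.
Both $|w|$ and the resistances between vertices of $X$ are then at most $\Lambda(X)$.
The walk acts on $\cH_0\oplus\cH_1\oplus\cH_2$.
Each summand is spanned by \textit{ports}, tensored with the environment register.
\begin{itemize}
\item $\cH_0$ has one entrance port at $o$, of weight $1$.
\item $\cH_1$ has a port at $v$, of weight $w_{\{u,v\}}$, for each arc $(u,v)$ of positive weight.
\item $\cH_2$ has a \textit{tail} of ports $(v,0),(v,1),\dots$ at each $v\in X$ with $\tau_v<\pi/2$. Port $(v,0)$ has weight $\omega_v$.
\end{itemize}
A tail is a counter in the workspace, so advancing along it takes no move.
The shift $S$ acts only on $\cH_1$.

The coin $C$ is local and leaves the environment register alone.
On the weighted ports at a vertex, it is the reflection fixing the vector of square roots of the weights.
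On the tail ports $(v,2j+1),(v,2j+2)$, it is the reflection fixing $(\sqrt{\alpha_j}\tan\tau_v,\sqrt{\alpha_{j+1}})$.
The parameters are
\begin{equation}\label{eq:weights}
\begin{aligned}
\text{(a)}\quad&\alpha_j=1,&\omega_v&=|X|^{-1/2}\cot\tau_v,\\
\text{(b)}\quad&\alpha_j=j+1,&\omega_v&=\sqrt{L_\xi/J}\,/\sin^2\tau_v,
\end{aligned}
\end{equation}
where $L_\xi=1+\ln(1/\sin\xi)$ and $J\ge1$ is an input.

The rewards enter through $Q_v=(2\ket0\bra0-I)O_v^\dagger ZO_v$, where $Z$ flips the sign when the reward bit is $1$.
The operator $M$ on $\cH_2$ applies
\begin{equation}\label{eq:M}
M_v=\begin{pmatrix}\re Q_v&\im Q_v\\ \im Q_v&-\re Q_v\end{pmatrix}
\end{equation}
to every pair $(v,2j),(v,2j+1)$.
Here $\re Q=(Q+Q^\dagger)/2$ and $\im Q=(Q-Q^\dagger)/(2i)$.
Appendix~\ref{app:test} gives a schedule of $C$, $S$, and $M$ with the following performance.

\begin{prop}\label{prop:test}
Let $\xi\le1$.
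The test starts and ends at $o$ and makes $O(\Lambda(X))$ moves.
It accepts with probability at least $2/3$ if $y(X)\ge a'$.
\begin{itemize}
\item[(a)] Version (a) makes $O(\sqrt{|X|}/\xi)$ pulls. It rejects with probability at least $2/3$ if $y(X)\le a$.
\item[(b)] Version (b) makes $O(\sqrt{JL_\xi})$ pulls. It rejects with probability at least $2/3$ if $y(X)\le a$ and $\sum_{v\in X}(t-y_v)^{-2}\le J$.
\end{itemize}
\end{prop}

In version (b), we always take
\begin{equation}\label{eq:J}
J=\frac{12\ln(400N)}{\min\{\eps,\xi\}^2}.
\end{equation}

Next we build a tree of vertex sets, with root $V$ at depth $0$.
If $|X|\ge2$, apply Proposition~\ref{prop:partition} with $m=8400\cdot200^2$, and split each part evenly into at most $200^2$ nonempty sets.
These are the children of $X$.
There are at most $m_0=31\cdot8400\cdot200^4$ of them, and each child $X'$ satisfies
\begin{equation}\label{eq:children}
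\Lambda(X')\le\frac{\Lambda(X)}{200},\qquad
|X'|\le\left\lceil\frac{|X|}{200^2}\right\rceil .
\end{equation}
The tree depends only on $G$.
It has depth $O(\log N)$ and fewer than $2N$ nodes.

Put $\eps_k=2^{-k}\eps$, and let $k_*$ be the least positive integer with $2^{k_*}\ge\ln(1/\eps)$.
The algorithm raises a global level $\beta$ to the best score and then descends to the best arm.
Each test below is a majority vote of several runs, as specified in Appendix~\ref{app:upper}.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Set $\beta\leftarrow0$, call $\Raise(V)$, and set $X\leftarrow V$.
\item While $|X|\ge2$, replace $X$ by a child $X'$ for which $\Test(X',\beta-2\eps,\beta-\eps)$ accepts, or by any child if there is none.
\item Recommend the arm in $X$.
\end{enumerate}
\noindent\textbf{Procedure} $\Raise(X)$, for $X$ at depth $k$.
\begin{enumerate}
\item If $|X|=1$ or $k=k_*$, compute an estimate $\widehat y$ of $y(X)$ to within $\eps_k$, set $\beta\leftarrow\max\{\beta,\widehat y\}$, and return.
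\item Otherwise, let $\mathcal C$ be the set of children of $X$.
\item Delete from $\mathcal C$ every $X'$ for which $\Test(X',\beta+\eps_{k+1},\beta+\eps_k)$ rejects. If $\mathcal C$ is empty, return.
\item Remove a uniformly random $X'$ from $\mathcal C$, call $\Raise(X')$, and go to step 3.
\end{enumerate}

To compute $\widehat y$, start from the interval $\max_{v\in X}\zeta_v+[0,\pi/2]$, which contains $y(X)$.
Test $X$ with $[a,a']$ equal to the middle third.
Keep the upper two thirds on acceptance and the lower two thirds on rejection.
Return the midpoint once the length is at most $2\eps_k$.

\section{Results for arbitrary graphs}\label{sec:main}

\begin{thm}\label{thm:upper}
There is an absolute constant $c$ such that the following holds for every connected graph $G$, every starting vertex, and every $\delta\in(0,1/3]$.
The best arm can be recommended with probability at least $1-\delta$ using at most
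\begin{equation}
c\,\Lambda_G\ln(1/\delta)\quad\text{moves}
\end{equation}
together with either of the following numbers of pulls.
\begin{itemize}
\item[(a)] Given $0<\Delta_0\le\Delta$, at most $c\sqrt N\,\Delta_0^{-1}\ln(1/\delta)$.
\item[(b)] Given $H_0\ge H$, at most $c\sqrt{H_0}\,\ln^c(3+H_0)\ln(1/\delta)$.
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:upper}.
An agent that knows nothing about the rewards can read $\Delta_0$ off its pull budget $T$, by setting $\Delta_0=c\sqrt N\ln(1/\delta)/T$.
It then succeeds with probability at least $1-\delta$ for \textit{every} $T\ge c\sqrt N\ln(1/\delta)/\Delta$.
The same applies to $H_0$.

\begin{thm}\label{thm:lower}
For every connected graph $G$, every starting vertex, and every $\Delta_0\in(0,\pi/4]$, there are $N$ environments with $\Delta=\Delta_0$ and $H\le(N-1)/\Delta_0^2$ that have the following property.
Every algorithm that recommends the best arm with probability at least $2/3$ in each of them makes at least
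\begin{equation}
\frac{\Lambda_G}{70}\ \text{moves}\qquad\text{and}\qquad\frac{\sqrt{N-1}}{35\,\Delta_0}\ \text{pulls}.
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:lower}.
Each lower bound holds however much of the other resource is spent, and Theorem~\ref{thm:upper}(a) meets both.
Hence there is no trade-off between moves and pulls beyond constant factors.
At fixed confidence, the optimal total number of steps over environments with gap at least $\Delta_0\le\pi/4$ is
\begin{equation}\label{eq:total}
\Theta\bigl(\Lambda_G+\sqrt N/\Delta_0\bigr).
\end{equation}

\section{Example for complete bipartite graphs}\label{sec:bip}

Complete and complete bipartite graphs have spanning trees of diameter at most $3$, so $\Lambda_G\le\sqrt{3N}$.

\begin{cor}
On a complete or complete bipartite graph, an arm that is best by a gap of at least $\Delta_0$ can be recommended with probability at least $1-\delta$ using $O(\sqrt N\ln(1/\delta))$ moves and $O(\sqrt N\Delta_0^{-1}\ln(1/\delta))$ pulls.
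\end{cor}

To compare with Eq.~\eqref{eq:source}, put $p=q_{v^*}/\sum_{v\in V_i}q_v$.
The exact formula in Appendix~B of Ref.~\cite{source} shows that their recommendation probability is at most $p/2$ at every even time.
For example, if $q_{v^*}=0.9$ and all other arms have $q_v=0.1$, it is at most $4.5/|V_i|$.
The corollary reaches probability $0.99$ in $O(\sqrt N)$ steps on this instance.

We can also compare running times.
The measurement time in Ref.~\cite{source} uses the mean $\overline q_i$ of the side containing $v^*$, so suppose that this side is known.
Our proof uses $V$ only as the root of the tree, and it applies equally to the root $V_i$.
A star gives $\Lambda(V_i)^2\le2|V_i|$.
If the other arms of $V_i$ have $q_v\le q_{v^*}/2$, their gaps are at least $(1-2^{-1/2})\sqrt{q_{v^*}}$.
At fixed confidence, it therefore suffices to take
\begin{equation}
O\bigl(\sqrt{|V_i|/q_{v^*}}\bigr)=O\bigl(1/\sqrt{p\,\overline q_i}\bigr)
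\end{equation}
steps.
For such instances, whenever Eq.~\eqref{eq:source} is bounded away from zero, we obtain any fixed confidence in the same order of time, $O(1/\sqrt{\overline q_i})$.

\section{Example for tori}\label{sec:tori}

The networks allowed in Eq.~\eqref{eq:Lambda} for $X=V$ form a convex set that is invariant under automorphisms.
On an edge-transitive graph, constant weights are therefore optimal, and $\Lambda_G^2=|E|R_{\max}$, where $R_{\max}$ is the largest resistance with unit weights.
On a torus with equal sides, $R_{\max}$ has order $N$ in dimension one, $\log N$ in dimension two, and $1$ in any fixed higher dimension~\cite{chandra,lp}.
The optimal numbers of moves are thus
\begin{equation}
\Theta(N),\qquad\Theta(\sqrt{N\log N}),\qquad\Theta(\sqrt N),
\end{equation}
respectively, however small the gap is.
In two dimensions, this equals the cost of finding one marked vertex~\cite{li}.
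By Eq.~\eqref{eq:total}, the spatial constraint there costs only a constant factor once $\Delta_0=O(1/\sqrt{\log N})$.

\section{Discussions}\label{sec:disc}

Our constants are very large, and we do not count local gates or the classical work of building the tree.
The theorems determine orders of growth, and a practical algorithm would need a more economical partition.

The optimality statements concern fixed confidence and the worst case over environments.
We do not claim that the factor $\ln(1/\delta)$ or the logarithms in Theorem~\ref{thm:upper}(b) are necessary.
The lower bound on moves is proved for the flip-flop shift with arbitrary coins and memory, and we do not address the more general notions of locality in Ref.~\cite{aa}.

Finally, our algorithm works with a budget.
Unlike that of Ref.~\cite{wang}, it does not decide by itself when the budget is large enough.
Doubling the pull budget repeatedly would multiply the moves by the number of attempts.
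We leave open whether a self-stopping algorithm can keep $O(\Lambda_G)$ moves.

\section{Conclusions}\label{sec:conc}

On every connected graph, quantum best-arm identification at fixed confidence takes $\Theta(\Lambda_G)$ moves and $\Theta(\sqrt N/\Delta_0)$ pulls, and one algorithm attains both.
This extends the analysis of Ref.~\cite{source} from two graph families to all graphs and raises its success probability to any desired level.
The graph and the rewards contribute separate costs because every search region can be divided into boundedly many regions that are much cheaper to search.

\appendix

\section{Proof of Proposition~\ref{prop:partition}}\label{app:partition}

We replace an optimal network by a forest of light clusters and then cut the forest.
Assume $|X|\ge2$.
Let $w$ be optimal in Eq.~\eqref{eq:Lambda}, and put
\[
W=|w|=\Lambda(X)^2,\qquad\kappa=W/m,\qquad\ell=\tfrac12\diam X .
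\]

\textit{Step 1: scales.}
Regard each edge $e$ as a unit interval carrying a measure of constant density $w_e$.
Let $B(v,r)$ be the closed ball in this metric space, and let $\mu_v(r)$ be its measure.
The function $\mu_v$ is continuous and nondecreasing, and it runs from $0$ to $W$.
Two balls meet exactly when the distance of their centers is at most the sum of their radii.

Every $v\in X$ has some $z\in X$ with $d(v,z)\ge\ell$.
For $r\le\ell$, take $h=\min\{d(v,\cdot),r\}$ on $V$.
On each edge, $(\nabla_eh)^2$ is at most the length of $e\cap B(v,r)$.
Since $R_w(v,z)\le1$, we get
\begin{equation}\label{eq:quad}
\mu_v(r)\ge\cE_w(h)\ge r^2\qquad(0<r\le\ell).
\end{equation}

Let $\rho_v$ be the smaller of $\ell$ and the least $r$ with $\mu_v(r)=\kappa$.
Then $\rho_v>0$ and $\mu_v(\rho_v)\le\kappa$.
By Eq.~\eqref{eq:quad}, $\mu_v(r)/r^3\to\infty$ as $r\to0$, so this ratio has a minimizer $r_v$ on $(0,\rho_v]$.
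Thus
\begin{equation}\label{eq:cubic}
\mu_v(r)\ge\mu_v(r_v)\frac{r^3}{r_v^3}\ge\frac{r^3}{r_v}\qquad(0<r\le\rho_v).
\end{equation}

\textit{Step 2: clusters.}
Scan $X$ in order of nonincreasing $r_v$.
Keep $v$ as a \textit{center} if $B(v,r_v/8)$ misses the balls already kept.
Let $Z_0$ be the set of centers.
Assign each center to itself, and assign every other $v$ to an earlier center $c$ whose ball meets its own.
The cluster of $c$ then lies in $B(c,r_c/4)$.
By Eq.~\eqref{eq:cubic} and disjointness,
\begin{equation}\label{eq:mass}
\sum_{c\in Z_0}\mu_c(r_c)\le512\sum_{c\in Z_0}\mu_c(r_c/8)\le512W .
\end{equation}

We claim that each center $c$ has a network $w^c$ with
\begin{equation}\label{eq:local}
|w^c|\le10\mu_c(r_c),\qquad R_{w^c}(c,v)\le1
\end{equation}
for every $v$ in its cluster.
Write $r=r_c$.
If $r<4$, the cluster is $\{c\}$, and $w^c=0$ works.
Otherwise let $\chi(u)$ equal $1$ for $d(c,u)\le r/4$, equal $0$ for $d(c,u)\ge3r/4$, and be linear in $d(c,u)$ in between.
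Let $F$ be the set of edges $e$ that have an endpoint $x_e$ with $\chi(x_e)>0$.
These edges lie in $B(c,r)$, because $3r/4+1\le r$.
Let $P_e$ be a shortest path from $c$ to $x_e$. It has at most $r$ edges.

Take $h$ with $h(c)=0$.
For $e\in F$, the product rule, the bound $|\nabla_e\chi|\le2/r$, and the Cauchy--Schwarz inequality give
\begin{align*}
(\nabla_e(\chi h))^2&\le2(\nabla_eh)^2+\frac8{r^2}h(x_e)^2\\
&\le2(\nabla_eh)^2+\frac8r\sum_{e'\in P_e}(\nabla_{e'}h)^2 .
\end{align*}
Outside $F$, the left side is zero.
Hence $\cE_w(\chi h)\le\cE_{w^c}(h)$ for
\[
w^c=\sum_{e\in F}w_e\Bigl(2\cdot\mathbf 1_{\{e\}}+\frac8r\mathbf 1_{P_e}\Bigr),
\]
and $|w^c|\le10\mu_c(r)$.
Some $z\in X$ has $d(c,z)\ge\ell\ge r$, so $\chi(z)=0$, whereas $\chi(v)=1$ on the cluster.
From $R_w(v,z)\le1$ we obtain $h(v)^2\le\cE_w(\chi h)\le\cE_{w^c}(h)$.
This proves Eq.~\eqref{eq:local}.

\textit{Step 3: roots.}
Scan $X$ again, now in order of nondecreasing $\rho_v$.
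Keep $v$ as a \textit{root} if $B(v,\rho_v)$ misses the balls already kept in this scan.
At most $m$ kept balls have measure $\kappa$.
At most one has radius $\ell$, since any two such balls meet.
So there are at most $m+1$ roots, and every $v\in X$ is within distance $2\rho_v$ of a root.
We treat the roots as nodes distinct from the centers, even if they occupy the same vertex.

\textit{Step 4: links.}
Put $s_k(c)=2^{k-3}r_c$.
We construct sets $Z_0\supset Z_1\supset\cdots$ such that the balls $B(c,s_k(c))$, $c\in Z_k$, are disjoint and satisfy $s_k(c)\le\rho_c$.
This holds for $k=0$.
At stage $k\ge1$, scan $Z_{k-1}$ in order of nondecreasing $r_c$, and apply the first rule that fits.
\begin{enumerate}
\item If $s_k(c)>\rho_c$, give $c$ as its parent a root within distance $2\rho_c$.
\item If $B(c,s_k(c))$ meets $B(c',s_k(c'))$ for some $c'$ already in $Z_k$, give $c$ the parent $c'$.
\item Put $c$ in $Z_k$.
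\end{enumerate}
Every center eventually receives a parent.
That parent is a root, or a center that receives its own parent at a later stage.
We therefore obtain a forest.

Suppose that $c$ receives its parent at stage $k$.
Their distance $n$ is at most $2s_k(c)$; in rule 2 this uses $r_{c'}\le r_c$.
The \textit{link} of $c$ is a shortest path between them with weight $n2^{k/2}$ on each edge.
Its resistance is at most $2^{-k/2}$.
Equation~\eqref{eq:cubic} gives $\mu_c(s_{k-1}(c))\ge2^{3k-12}r_c^2$, so the total weight of the link is
\begin{equation}\label{eq:link}
n^22^{k/2}\le2^{5k/2-4}r_c^2\le2^{8-k/2}\mu_c(s_{k-1}(c)).
\end{equation}

Define the \textit{load} of $c$ as $|w^c|$ plus the weight of its link.
Each load is at most $(10+2^{15/2})\kappa\le200\kappa$.
For fixed $k$, the balls in Eq.~\eqref{eq:link} are disjoint.
With Eq.~\eqref{eq:mass} and $\sum_{k\ge1}2^{-k/2}<5/2$, the total load is at most $(5120+640)W\le29m\cdot200\kappa$.

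\textit{Step 5: cutting the forest.}
Suppose that the remaining proper descendants of some node have total load at least $200\kappa$.
Choose a deepest such node $x$.
Each branch at $x$, meaning a child with its remaining descendants, has load less than $400\kappa$.
Remove branches at $x$ until the removed load first reaches $200\kappa$.
They form a group of load less than $600\kappa$, whose \textit{top} is $x$.
Repeat this as long as possible.
Then form one last group from the remaining descendants of each root, with that root as its top.
There are at most $29m+m+1\le31m$ nonempty groups.

Let $X_i$ be the union of the clusters in a group, and let $w'$ be the sum of their cluster networks and links.
Then $|w'|\le600\kappa$.
A vertex $v\in X_i$ is joined to the top $x$ by its cluster network and by links of this group from distinct stages.
Energies add when networks are added, so the Cauchy--Schwarz inequality gives
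\[
(h(v)-h(x))^2\le\Bigl(1+\sum_{k\ge1}2^{-k/2}\Bigr)\cE_{w'}(h)\le\tfrac72\,\cE_{w'}(h).
\]
Hence $R_{w'}(u,v)\le14$ for $u,v\in X_i$.
The network $14w'$ shows that $\Lambda(X_i)^2\le8400\kappa$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:test}}\label{app:test}

\textit{Step 1: the reward operator.}
With $\ket{\pm}=(1,\pm i)^{\mathsf T}/\sqrt2$, Eq.~\eqref{eq:M} reads
\[
M_v=\bigl(\operatorname{diag}(1,-1)\otimes I\bigr)
\bigl(\ket+\bra+\otimes Q_v+\ket-\bra-\otimes Q_v^\dagger\bigr).
\]
So $M$ is unitary and costs four pulls.

Fix $v$ and drop it from the notation.
The operator $Q$ is a product of two reflections, and $\bra0O^\dagger ZO\ket0=\cos2\theta$.
Thus $\ket0$ lies in an invariant subspace, of dimension at most two, on which the eigenvalues of $Q$ belong to $\{e^{\pm2i\theta}\}$.
On this subspace, $Q=\cos2\theta+iY\sin2\theta$ for a Hermitian $Y$ with $Y^2=I$.
For $\phi$ in the subspace, the angle subtraction formulas show that
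\begin{equation}\label{eq:eig}
\begin{pmatrix}\cos\theta\,\phi\\ \sin\theta\,Y\phi\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}\sin\theta\,\phi\\-\cos\theta\,Y\phi\end{pmatrix}
\end{equation}
are eigenvectors of $M_v$ with eigenvalues $+1$ and $-1$, respectively.

\textit{Step 2: witnesses.}
Let $x_0\in\cH_0$ be the entrance port with environment state $\ket0$.
A \textit{witness of sign} $\lambda\in\{\pm1\}$ is a vector $x=x_0+x_1+x_2$, with $x_i\in\cH_i$, such that
\begin{equation}\label{eq:witness}
Cx=\lambda x,\qquad Sx_1=\lambda x_1,\qquad Mx_2=\lambda x_2 .
\end{equation}
On a tail, write $\gamma=\tan\theta/\tan\tau$.
We use the conventions $0^0=1$, and $\gamma^{-1}=0$ when $\theta=\pi/2$.

Suppose first that $y(X)\le a$.
Then $\tau-\theta\ge\xi$ on every tail.
On every weighted port, put the square root of its weight times $\ket0$.
Continue along each tail by
\[
g_{2j}=\sqrt{\omega\alpha_j}\,\gamma^jY^j\ket0,\qquad
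g_{2j+1}=\tan\theta\,Yg_{2j}.
\]
The pair $(g_{2j+1},g_{2j+2})$ is proportional to $(\sqrt{\alpha_j}\tan\tau,\sqrt{\alpha_{j+1}})$, so $C$ fixes it.
Opposite arcs have equal entries.
With Eq.~\eqref{eq:eig}, this gives a witness of sign $+1$, and $\|x_1\|^2=2|w|\le2\Lambda(X)$.

Suppose next that $y_v\ge a'$ for some $v\in X$.
Then $\theta_v-\tau_v\ge\xi$, and in particular $v$ has a tail.
Take a unit flow from $o$ to $v$ of energy at most $\Lambda(X)$.
On each arc, put the current into its terminus, divided by the square root of its weight, times $\ket0$.
On the tail of $v$, put
\[
g'_{2j}=-\frac{\gamma^{-j}}{\sqrt{\omega\alpha_j}}Y^j\ket0,\qquad
g'_{2j+1}=-\cot\theta\,Yg'_{2j},
\]
and put zero on the other tails.
By conservation of current, the entries at each vertex, including the entrance, are orthogonal to the vector of square roots of the weights.
The pair $(g'_{2j+1},g'_{2j+2})$ is orthogonal to $(\sqrt{\alpha_j}\tan\tau,\sqrt{\alpha_{j+1}})$.
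Opposite arcs have opposite entries.
With Eq.~\eqref{eq:eig}, this gives a witness of sign $-1$, again with $\|x_1\|^2\le2\Lambda(X)$.

\textit{Step 3: norms of the tails.}
In the two cases, respectively,
\begin{align*}
\|g\|^2&=\frac{\omega}{\cos^2\theta}\sum_{j\ge0}\alpha_j\gamma^{2j},&
1-\gamma^2&\ge\frac{\sin(\tau-\theta)}{\sin\tau\cos\theta},\\
\|g'\|^2&=\frac1{\omega\sin^2\theta}\sum_{j\ge0}\frac{\gamma^{-2j}}{\alpha_j},&
1-\gamma^{-2}&\ge\frac{\sin(\theta-\tau)}{\sin\theta\cos\tau}.
\end{align*}
The inequalities hold because their right sides equal $1-\gamma$ and $1-\gamma^{-1}$.

For version (a), Eq.~\eqref{eq:weights} gives
\begin{align*}
\|g\|^2&\le\frac{\cos\tau}{\sqrt{|X|}\cos\theta\sin(\tau-\theta)}\le\frac1{\sqrt{|X|}\sin\xi},\\
\|g'\|^2&\le\frac{\sqrt{|X|}\sin\tau}{\sin\theta\sin(\theta-\tau)}\le\frac{\sqrt{|X|}}{\sin\xi}.
\end{align*}
So both witnesses satisfy $\|x_2\|^2\le B_2:=\sqrt{|X|}/\sin\xi$.

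For version (b), use $\sum_j(j+1)z^j=(1-z)^{-2}$ and $\sum_jz^j/(j+1)\le1-\ln(1-z)$ for $0\le z<1$.
Since $1-\gamma^{-2}\ge\sin\xi$ in the second case, we get
\[
\|g\|^2\le\frac{\sqrt{L_\xi/J}}{\sin^2(\tau-\theta)},\qquad
\|g'\|^2\le\sqrt{JL_\xi}.
\]
In the first case, $\tau_v-\theta_v=t-y_v\in(0,\pi/2)$, so $\sin(\tau_v-\theta_v)\ge2(t-y_v)/\pi$.
Under the hypotheses of the proposition, both witnesses therefore satisfy $\|x_2\|^2\le B_2:=(\pi^2/4)\sqrt{JL_\xi}$.

\textit{Step 4: reading the sign.}
We follow the query-efficient implementation of Ref.~\cite{bjy}.
Put $B_1=2\Lambda(X)$.
For $i=1,2$, let $K_i$ be the least power of two with $K_i\ge\max\{1,12B_i\}$.
Set $K=\max\{K_1,K_2\}$ and $D_i=K/K_i$.
Use $K$ copies of $\cH_0$ and $D_i$ copies of $\cH_i$, indexed in the workspace.

In round $n=0,\dots,K-1$, apply $C$ to the direct sum of copy $n$ of $\cH_0$ and copies $n\bmod D_i$ of $\cH_i$.
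After every $D_1$ rounds, apply $S$ to all copies of $\cH_1$ at once.
After every $D_2$ rounds, apply $M$ to all copies of $\cH_2$ at once.
The resulting unitary $U$ uses $K_1$ moves and $4K_2$ pulls.
If $|X|=1$, then $\cH_1=0$, and the moves are omitted.

Let $u$ be the unit vector with $x_0/\sqrt K$ in every copy of $\cH_0$.
Given a witness, let $b$ have $x_i/\sqrt K$ in every copy of $\cH_i$, for $i=1,2$.
Then
\[
\|b\|^2\le B_1/K_1+B_2/K_2\le1/6 .
\]
Apply $U$ to $u+b$.
By Eq.~\eqref{eq:witness}, each round multiplies its three active copies by $\lambda$.
After a block of $D_i$ rounds, every copy of $\cH_i$ holds $\lambda x_i/\sqrt K$, and $S$ or $M$ restores it to $x_i/\sqrt K$.
Therefore $U(u+b)=\lambda u+b$, and $\|Uu-\lambda u\|\le2\|b\|$.

Let $u'$ be one further unit vector at $o$, orthogonal to all the copies and fixed by $U$.
Prepare $(u'+u)/\sqrt2$, apply $U$, and measure the projector onto $(u'-u)/\sqrt2$.
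Accept if this projection occurs.
The preparation and the measurement are local.
The final state is within $\sqrt2\|b\|$ of $(u'+\lambda u)/\sqrt2$, so the error probability is at most $2\|b\|^2\le1/3$.

The actual state reaches only the first $2K+1$ ports of each tail, so a finite workspace suffices.
Finally, measure the position and return to $o$ in at most $K_1$ moves.
For $|X|\ge2$ we have $\Lambda(X)\ge1$, so $K_1=O(\Lambda(X))$.
Also $B_2\ge1$, so $K_2=O(B_2)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first obtain success probability $2/3$.

\textit{Step 1: the offsets.}
We need the separation
\begin{equation}\label{eq:sep}
y_v\le y_{v^*}-3\eps\qquad(v\ne v^*).
\end{equation}
In version (a), it is immediate.
In version (b), the probability that $\zeta_v\ge\Delta_v/2$ for some $v\ne v^*$ is at most $4\eps^2H\le1/100$.
Otherwise $y_v\le y_{v^*}-\Delta/2$ for all $v\ne v^*$, and $\Delta\ge H^{-1/2}\ge20\eps$ gives Eq.~\eqref{eq:sep}.

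For version (b), put $L=\ln(400N)$.
We claim that, with probability at least $99/100$, every set $X$ in the tree satisfies
\begin{equation}\label{eq:spread}
\sum_{v\in X}\frac1{(y(X)+\eps-y_v)^2}\le\frac{12L}{\eps^2}.
\end{equation}
This is clear if $|X|\le L$.
Otherwise let $p(x)=\Pr(\zeta_v\ge x)$ for real $x$.
By continuity, there is $u$ with $\sum_{v\in X}p(u-\theta_v)=L$.
Independence gives $\Pr(y(X)<u)\le e^{-L}$.

Call $v\in X$ \textit{large} if $\zeta_v\ge(u-\theta_v)/2$, and let $n$ be the number of large arms.
Since $p(x/2)\le4p(x)$, we have $\mathbb E\,2^n\le e^{4L}$.
Hence $\Pr(n\ge8L)\le e^{4L}2^{-8L}\le e^{-L}$.

Suppose that $y(X)\ge u$ and $n<8L$.
The large arms contribute at most $8L/\eps^2$ to Eq.~\eqref{eq:spread}.
Any other arm has $u-\theta_v>2\zeta_v\ge2\eps$ and $y(X)-y_v\ge(u-\theta_v)/2$.
Its term is at most $4/(u-\theta_v)^2=4p(u-\theta_v)/\eps^2$, and these terms sum to at most $4L/\eps^2$.
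A union bound over the tree gives failure probability at most $2N\cdot2e^{-L}=1/100$, as claimed.

If $y(X)\le a$ in a test, then
\[
t-y_v\ge y(X)+\xi-y_v\ge\min\{1,\xi/\eps\}\,(y(X)+\eps-y_v).
\]
So Eq.~\eqref{eq:spread} implies the extra hypothesis of Proposition~\ref{prop:test}(b), with $J$ as in Eq.~\eqref{eq:J}.
From now on, fix offsets that satisfy Eq.~\eqref{eq:sep} and, in version (b), Eq.~\eqref{eq:spread}.

\textit{Step 2: errors.}
An answer of a test is \textit{wrong} if it rejects when $y(X)\ge a'$ or accepts when $y(X)\le a$.
A majority vote of $O(j)$ runs makes this probability at most $2^{-j}$.

Give a call of $\Raise$ at depth $k$ the error allowance $\delta_k=(2m_0)^{-k}/200$, excluding its recursive calls.
A call that branches performs at most $m_0^2$ tests, so $O(k+1)$ runs per test suffice.
In a call that estimates $y(X)$, the number of tests is fixed in advance.
We allow error $2^{-j}\delta_k$ for the $j$th test from the end, $j\ge1$, which takes $O(k+j)$ runs.
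Each set is the argument of at most one call, and there are at most $m_0^k$ sets at depth $k$.
The allowances thus sum to at most $1/100$.

In the final descent, allow error $2^{-k}/(200m_0)$ for each child of a set at depth $k$.
This takes $O(k+1)$ runs per test and adds at most $1/100$.

Define the \textit{ideal execution} by correcting every wrong answer.
The actual execution coincides with it except with probability at most $2/100$.
We now analyze the ideal execution.

\textit{Step 3: correctness.}
The level $\beta$ never decreases and never exceeds $y_{v^*}+\eps$.
When $\Raise(X)$ returns at depth $k$, we have
\begin{equation}\label{eq:inv}
y(X)\le\beta+\eps_k .
\end{equation}
For an estimating call, this follows from the accuracy of $\widehat y$.
In a branching call, every child $X'$ is either rejected or processed.
Rejection implies $y(X')<\beta+\eps_k$, and processing gives $y(X')\le\beta+\eps_{k+1}$ by induction.

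Thus $|\beta-y_{v^*}|\le\eps$ after $\Raise(V)$.
A set containing $v^*$ has score at least $\beta-\eps$.
By Eq.~\eqref{eq:sep}, any other set has score at most $\beta-2\eps$.
The descent therefore ends at $v^*$.

\textit{Step 4: the number of calls.}
Consider a branching call.
After $\Raise(X')$ returns, Eq.~\eqref{eq:inv} forces the rejection of every sibling whose score is at most $y(X')$.
Suppose that $X'$ was drawn from $n$ candidates, and rank them by decreasing score, breaking ties in a fixed way.
The rank of $X'$ is uniform, and only candidates ranked before it can survive.

The harmonic numbers $\mathsf h_n=\sum_{j=1}^n1/j$ satisfy $\mathsf h_n=1+n^{-1}\sum_{j=0}^{n-1}\mathsf h_j$.
By induction on $n$, the expected number of children processed is at most $\mathsf h_{m_0}\le1+\ln m_0<40$.
This holds conditionally on any history before the call.
So the expected number of calls at depth $k$ is at most $40^k$.

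\textit{Step 5: moves.}
A set $X$ at depth $k$ has $\Lambda(X)\le200^{-k}\Lambda_G$.
A trip between two of its vertices takes at most $\diam X\le\Lambda(X)$ moves.
Excluding recursion, a branching call therefore uses $O((k+1)200^{-k}\Lambda_G)$ moves.
A call on a singleton uses none.
An estimating call has $O(\ln(1/\eps)+k_*)=O(2^{k_*})$ tests, and hence $O(4^{k_*})$ runs.
The expected number of moves in $\Raise(V)$ is at most a constant times
\[
\Lambda_G\left[\sum_{k\ge0}(k+1)\Bigl(\frac{40}{200}\Bigr)^k+\Bigl(\frac{4\cdot40}{200}\Bigr)^{k_*}\right]=O(\Lambda_G).
\]
The descent adds $O(\sum_k(k+1)200^{-k}\Lambda_G)=O(\Lambda_G)$.

\textit{Step 6: pulls.}
Equation~\eqref{eq:children} gives $|X'|-1\le(|X|-1)/200^2$.
So a set at depth $k$ with at least two elements has size at most $2N\,200^{-2k}$.
Applying this to the parent of a singleton, we get $\sqrt{|X|}=O(200^{-k}\sqrt N)$ for all sets at depth $k$.

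A branching call uses $\xi=\eps_k/4$.
In an estimating call, the $j$th test from the end has $\xi\ge(3/2)^{j-1}\eps_k/3$, and $\sum_j(k+j)(2/3)^j=O(k+1)$.
In version (a), either kind of call thus uses $O((k+1)\sqrt{|X|}/\eps_k)$ pulls.
The expected total is at most a constant times
\[
\frac{\sqrt N}{\eps}\sum_{k\ge0}(k+1)\Bigl(\frac{2\cdot40}{200}\Bigr)^k=O\Bigl(\frac{\sqrt N}{\Delta_0}\Bigr).
\]
The descent has $\xi=\eps/2$ and obeys the same bound.

In version (b), every test has $\xi\ge2^{-k_*}\eps/4$.
By Eq.~\eqref{eq:J}, one run uses
\[
O\Bigl(2^{k_*}\eps^{-1}\sqrt{\ln(400N)\ln(2^{k_*}/\eps)}\Bigr)
\]
pulls.
The expected number of runs is $O(160^{k_*}+\log^2N)$, including the descent.
We have $2^{k_*}=O(\ln(3+H_0))$, and $N-1\le\pi^2H_0/4$ because every $\Delta_v\le\pi/2$.
The expected total is therefore $O(\sqrt{H_0}\ln^{O(1)}(3+H_0))$.

\textit{Step 7: worst-case bounds.}
Stop with an arbitrary recommendation if either count is about to exceed $20$ times the bound on its expectation.
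By Markov's inequality and Steps 1 and 2, the failure probability is at most $2/20+2/100+2/100<1/3$.
Repeat the whole algorithm $O(\ln(1/\delta))$ times with fresh randomness, returning to $v_0$ in at most $\Lambda_G$ moves each time.
The most frequent recommendation is $v^*$ with probability at least $1-\delta$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $\Sigma=\{0,1\}$ and $f(v,\sigma)=\sigma$.
Let $O_v$ rotate the first qubit by $\theta_v$ and then apply a controlled NOT to the reward bit.
In the base environment, $\theta_{v_0}=\Delta_0$ and all other angles vanish.
For $v\ne v_0$, environment $v$ differs from it only in that $\theta_v=2\Delta_0$.
These environments have $\Delta=\Delta_0$ and $H\le(N-1)/\Delta_0^2$.

Defer all measurements by recording their outcomes in the workspace.
To bound the moves, synchronize the branches so that all make their $j$th move together, padding them with inactive pulls and moves.
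This does not increase the worst-case number of moves.
To bound the pulls, synchronize the pulls instead.

Let $\ket{\psi^0}$ and $\ket{\psi^v}$ be the states in the base environment and in environment $v$.
Initially they are equal.
At the end, $v_0$ is recommended with probability at least $2/3$ in the first and at most $1/3$ in the second.
Hence
\begin{equation}\label{eq:overlap}
|\langle\psi^0|\psi^v\rangle|\le\nu:=2\sqrt2/3 .
\end{equation}

\textit{Pulls.}
The two pull operators differ only at $v$, by at most $2\Delta_0$ in norm.
One pull changes $\sum_{v\ne v_0}\re\langle\psi^0|\psi^v\rangle$ by at most
\[
2\Delta_0\sum_{v\ne v_0}\|\Pi_v\psi^0\|\le2\Delta_0\sqrt{N-1}.
\]
Other operations do not change this sum, and it must fall by at least $(1-\nu)(N-1)$.
The bound follows from $(1-\nu)/2>1/35$.

\textit{Moves.}
Consider pairs $(v,h)$ with $h:V\to[0,1]$, $h(v_0)=1$, and $h(v)=0$.
If $|w|=1$, Eq.~\eqref{eq:Lambda} gives two vertices at resistance at least $\Lambda_G^2$.
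So some function of energy at most $\Lambda_G^{-2}$ differs by $1$ between them.
At one of them, its value differs from the value at $v_0$ by at least $1/2$.
Shifting, scaling, and truncating to $[0,1]$ gives a pair $(v,h)$ with $\cE_w(h)\le4/\Lambda_G^2$.

The vectors $((\nabla_eh)^2)_{e\in E}$ of all pairs have a compact convex hull.
By the minimax theorem, there is a finitely supported distribution on pairs such that
\begin{equation}\label{eq:dual}
\mathbb E\,(\nabla_eh)^2\le4/\Lambda_G^2\qquad\text{for every }e\in E .
\end{equation}
Put $\widehat h=\sum_xh(x)\Pi_x$, and define the weighted overlap
\[
F=\mathbb E\,\re\bra{\psi^0}\widehat h\ket{\psi^v}.
\]
Initially $F=1$.
Local operations commute with $\widehat h$ and preserve $F$.
Pulls preserve it too, because the two environments differ only at a vertex where $h$ vanishes.
The operator $S\widehat hS-\widehat h$ is diagonal, with entry $h(u)-h(x)$ on $\ket{u,x}$.
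By Eq.~\eqref{eq:dual}, one move changes $F$ by at most
\[
\Bigl(\mathbb E\,\|(S\widehat hS-\widehat h)\psi^0\|^2\Bigr)^{1/2}\le2/\Lambda_G .
\]
After $T$ moves, we therefore have $F\ge1-2T/\Lambda_G$.

On the other hand, $\psi^0$ is then supported on vertices $x$ with $d(v_0,x)\le T$.
For these, Eq.~\eqref{eq:dual} and Minkowski's inequality give $(\mathbb E(h(x)-1)^2)^{1/2}\le2T/\Lambda_G$.
Writing $\widehat h=I+(\widehat h-I)$ and using Eq.~\eqref{eq:overlap}, we obtain $F\le\nu+2T/\Lambda_G$.
Hence $T\ge(1-\nu)\Lambda_G/4>\Lambda_G/70$. \hfill$\square$

\end{document}
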